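# Zeroth-Order Feedback Optimization in Multi-Agent Systems: Optimal Rates under Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that minimize a smooth convex cost under coupled constraints, using function values and messages between neighbors. Duan and Tang gave a method whose bound for accuracy $\epsilon$ is of order at least $nd/\epsilon^2$ time steps, where $d$ is the total dimension. We determine the minimax number of time steps when the local action sets are accessed through projections. On every network of diameter $D$, for $d\ge 2n$ and up to logarithmic factors, it equals
$$d\min\{d,\epsilon^{-1/2}\}+D\min\{\sqrt d,\epsilon^{-1}\}.$$
The upper bound rests on two algorithms. One is a primal-dual method that needs neither a horizon nor a bound on the multiplier. The other combines acceleration with an interior-point method so that their iteration counts add instead of multiplying. The lower bound allows randomization and messages of any size.

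## 1 Introduction

Agents that share a resource must choose their actions jointly, although each sees only part of the system and talks only to its neighbors. Limits on the resource then appear as constraints that involve many agents at once. The time needed to solve such a problem depends both on how fast the agents learn the system and on how fast information crosses the network.

With gradients available, the usual tools are primal-dual methods, both centralized [1] and distributed [2, 3]. For smooth functional constraints, the sliding method of Zhang and Lan [4] uses $O(\epsilon^{-1/2})$ gradients and $O(\epsilon^{-1})$ products with the constraint Jacobian. Its step sizes depend on the optimal multiplier, and its adaptive version loses a logarithm in the second count through restarts. Dong et al. [5] combined barriers with cutting planes for decomposable problems, using a number of oracle calls nearly linear in the dimension. Lower bounds on communication rounds in high dimension appear in [6, 7].

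When only function values are observed, gradients must be estimated [8]. With black-box constraints, Nguyen and Balasubramanian [9] obtained a query bound proportional to $\epsilon^{-2}$, and Zhou et al. [10] reached $O(d/\epsilon)$ for exact values. Abronin et al. [11] treated stochastic data with $O(\epsilon^{-1/2})$ batches and a total query count proportional to $\epsilon^{-2}$. Dorn et al. [12] proved that $\Omega(d\min\{d,\epsilon^{-1/2}\})$ values are needed even without constraints. These results are all centralized.

The work closest to ours is that of Duan and Tang [13], who added constraints $\sum_i g_i(x^i)\le0$ to the feedback model of [14]. Their main theorem gives error $O(T^{-1/2})$ after $T$ iterations. The resulting bound on queries and communication rounds is
$$O\Big(\frac d{\epsilon^2}\max\Big\{\bar b+\bar{\mathfrak b},\frac n{1-\rho}\Big\}\Big),\tag{1}$$
where $\bar b,\bar{\mathfrak b}$ are averaged graph distances and $1-\rho$ is a spectral gap. They left open more general coupling, removal of the projection onto a bounded dual set, and step sizes that do not depend on the horizon.

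### 1.1 Our Contributions

Theorem 1 improves the rate of [13] to $O(d^2/T^2+D/T)$, using $O(d/\sqrt\epsilon)$ queries on every network. It also settles the three questions above. Given a multiplier bound, one could reach this order by running [4] with finite differences on a spanning tree. What is new in Theorem 1 is that no such bound, restart or logarithm is needed.

Theorem 2 goes past the $D/\epsilon$ communication cost of sliding, to $\widetilde O(d/\sqrt\epsilon+D\sqrt d)$ time steps. Solving each accelerated subproblem by a standard interior-point method would give the product $D\sqrt d/\sqrt\epsilon$ instead.

Theorem 3 shows that the smaller of these two communication costs is unavoidable, up to logarithms. This yields the minimax complexity in Corollary 1. We know of no earlier counterpart to Theorem 2 or to this characterization.

## 2 Problem Formulation

There are $n\ge2$ agents on a known connected undirected graph of diameter $D$. Agent $i$ controls $x^i\in\mathbb R^{d_i}$ and has a nonempty compact convex set $\mathcal X_i$. Put $\mathcal X=\prod_i\mathcal X_i$ and $d=\sum_i d_i$, so that $D<n\le d$. The task is
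$$\min_{x\in\mathcal X}\ f_0(x)=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{subject to}\qquad g(x)=\sum_{i=1}^n g_i(x)\le0,\tag{2}$$
where $f_i:\mathbb R^d\to\mathbb R$ and $g_i:\mathbb R^d\to\mathbb R^m$. Write $f^*$ for the optimal value. An *$\epsilon$-solution* is a point $x\in\mathcal X$ with $f_0(x)-f^*\le\epsilon$ and $\|[g(x)]_+\|\le\epsilon$.

A *time step* consists of three operations, in this order.

1. The agents may make one *query*: they apply a joint action $x\in\mathbb R^d$, and agent $i$ observes $f_i(x)$ and $g_i(x)$.
2. Agent $i$ computes up to $B$ adaptively chosen projections $P_{\mathcal X_i}$. This is its only access to $\mathcal X_i$.
3. Neighbors exchange messages.

Other local computation is exact and is not charged. Each agent outputs its own block.

*Remark 1.* An iteration of [13] takes a constant number of these time steps, with $B=1$. There $g_i$ depends only on $x^i$. Our upper bounds allow it to depend on all of $x$, while our lower bounds use the separable form.

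**Assumption 1.** The function $f_0$ and the components of $g$ are convex. There are a solution $x^*$ and a vector $y^*\ge0$ with $f_0(x)+\langle y^*,g(x)\rangle\ge f^*$ on $\mathcal X$.

**Assumption 2.** The gradient $\nabla f_0$ and the Jacobian $\nabla g$ are $L$-Lipschitz on $\mathbb R^d$. Matrices carry the operator norm.

**Assumption 3.** The diameter of $\mathcal X$ is at most $R$. On $\mathcal X$ we have $\|\nabla f_0\|\le M_0$ and $\|\nabla g\|\le M$.

For sets with nonempty interior, the assumptions of [13] imply these with $L=\max\{L_0,L_g\}$, $M=M_g$ and $R=2\bar R$, in that paper's notation.

## 3 Algorithm Design

Fix a breadth-first spanning tree. Sending partial sums up the tree and the total back down gives every agent a sum of local vectors in $2D$ steps. By pipelining, $s$ such sums take $2D+s$ steps.

The routine $\operatorname{Estimate}(x,e)$ queries $x$ and its $d$ coordinate shifts of length $2e/(L\sqrt d)$, and sums the observations. In $O(d)$ steps, all agents learn $f_0(x)$, $g(x)$ and the forward-difference estimates $v,J$. Each entry of $v$ and each column of $J$ has error at most $e/\sqrt d$, so
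$$\|v-\nabla f_0(x)\|\le e,\qquad\|J-\nabla g(x)\|\le e.\tag{3}$$
Both algorithms follow Nesterov's acceleration [15]. With $A_k=k(k+1)/2$, stage $k$ calls this routine once, at
$$\underline x_k=(A_{k-1}\bar x_{k-1}+kc_{k-1})/A_k.\tag{4}$$
The design has three further ingredients.

**1. Primal-dual steps on a fixed linearization.** Put $e_k=LR/(4\sqrt m\,k^4)$ and
$$\ell_k(x)=g(\underline x_k)+J_k(x-\underline x_k)-e_kR\mathbf 1.$$
Evaluating $\ell_k$ takes one network sum and no query. As in sliding [4], we reuse it for many inner steps. These are the predictor-corrector steps of Chen and Teboulle [16], with a damping weight $\gamma$:
$$\begin{aligned}
\tilde w_t&=[w_{t-1}+\mu\alpha\,\ell_k(z_{t-1})]_+,\\
z_t&=P_{\mathcal X}\Big(\frac{Lz_{t-1}+\gamma c_{k-1}-\alpha(v_k+J_k^T\tilde w_t)}{L+\gamma}\Big),\\
w_t&=[w_{t-1}+\mu\alpha\,\ell_k(z_t)]_+.
\end{aligned}\tag{5}$$
Each agent computes its own block of $z_t$ and keeps a copy of the dual variables.

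**2. Feeding the linearization error into the multiplier.** One more query measures the error of $\ell_k$, which we add to the dual variable. The damping can then follow the observed multipliers instead of $y^*$. Yu and Neely [17] used multiplier-dependent step sizes in a method without acceleration.

> **Algorithm 1.** Take $x_0=\bar x_0=c_0\in\mathcal X$, $y_0=0$, $\Lambda_0=1$ and $\mu=1/(LR^2)$. For $k=1,2,\dots$:
>
> 1. Form (4) and obtain $(v_k,J_k)$ from $\operatorname{Estimate}(\underline x_k,e_k)$.
> 2. Set $S=1+\lceil kM/(LR)\rceil$, $\alpha=k/S$ and $\gamma=2L\Lambda_{k-1}/S$. Run (5) for $t=1,\dots,S$ from $(z_0,w_0)=(x_{k-1},y_{k-1})$.
> 3. Set $x_k=z_S$, $c_k=\frac1S\sum_{t=1}^Sz_t$ and $\bar x_k=(A_{k-1}\bar x_{k-1}+kc_k)/A_k$.
> 4. Query $\bar x_k$ and compute $r_k=g(\bar x_k)-\ell_k(\bar x_k)$.
> 5. Set $y_k=w_S+\mu A_kr_k$ and $\Lambda_k=\max\{\Lambda_{k-1},1+\|y_k\|\}$.

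**3. A barrier acting on the main iterates.** To communicate less often, the agents describe the local shape of their sets. Let $\mathcal K_i$ be the closed $\sigma$-neighborhood of $\mathcal X_i$, let $\mathcal K=\prod_i\mathcal K_i$, and define
$$\psi(\theta)=\log\int_{\mathcal K}e^{\langle\theta,x\rangle}\,dx.$$
This is the conjugate of the entropic barrier [18]. Its gradient and its Hessian $\Sigma(\theta)$ are the mean and covariance of the density proportional to $e^{\langle\theta,x\rangle}$ on $\mathcal K$. Write $\|u\|_V^2=u^TVu$ and $\|u\|_\theta^*=\|u\|_{\Sigma(\theta)^{-1}}$.

The density is a product over agents. Local sampling therefore gives a vector $p$ and a block-diagonal matrix $V$ such that, with high probability,
$$\|p-\nabla\psi(\theta)\|_\theta^*\le\kappa^2,\qquad(1-\kappa)\Sigma(\theta)\preceq V\preceq(1+\kappa)\Sigma(\theta),\qquad\kappa=\tfrac1{100}.\tag{6}$$

As in [13], suppose now that a bound $C\ge\|y^*\|$ is known. Set
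$$\beta=(C+2)L,\qquad H=M_0+(C+1)M+13\beta R,\qquad K=\big\lceil\sqrt{12\beta R^2/\epsilon}\,\big\rceil,$$
$$\sigma=\frac{\beta R^2}{H\sqrt nK^2},\qquad\nu=2K^2+d\log\frac{2R}\sigma,\qquad\tau=\frac\nu{\beta R^2},\qquad\beta_k=\frac{k+1}k\beta.$$
We minimize $\Phi=f_0+(C+1)\|[g]_+\|$ through the models
$$h_k(x)=f_0(\underline x_k)+\langle v_k,x-\underline x_k\rangle+(C+1)\big\|[g(\underline x_k)+J_k(x-\underline x_k)]_+\big\|+\frac{\beta_k}2\|x-\underline x_k\|^2.$$

> **Algorithm 2.** Take $\bar x_0=c_0\in\mathcal X$ and $\theta=0$. All agents keep copies of the iterates. For $k=1,\dots,K$:
>
> 1. Form (4) and obtain $(v_k,J_k)$ from $\operatorname{Estimate}(\underline x_k,LR/(8K^3))$.
> 2. Set $t_0=0$. For $j=1,2,\dots$, until $t_j=k\tau$:
>    - Each agent estimates its blocks of $p,V$ at the current $\theta$ and broadcasts them.
>    - Let $z(\alpha)=\arg\min_{x\in\mathbb R^d}\{h_k(x)+\frac1{2\alpha}\|x-p\|_{V^{-1}}^2\}$. Take the largest $\alpha_j\in(0,k\tau-t_{j-1}]$ with $\|z(\alpha_j)-p\|_{V^{-1}}\le\kappa$.
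>    - Set $z_j=z(\alpha_j)$, $t_j=t_{j-1}+\alpha_j$ and $\Delta_j=V^{-1}(z_j-p)$. Replace $\theta$ by $\theta+\Delta_j$.
> 3. Let $N_k$ be the number of inner steps. Let $\bar x_k$ be whichever of the last two inner points has smaller $h_k$, or $z_1$ if $N_k=1$.
> 4. Set $\bar z_k=\frac1{k\tau}\sum_j\alpha_jz_j$ and $c_k=(A_k\bar z_k-A_{k-1}\bar x_{k-1})/k$.
>
> Return $P_{\mathcal X}(\bar x_K)$.

The map $z(\alpha)$ is continuous and tends to $p$ as $\alpha\downarrow0$. Hence $\alpha_j$ exists, and $\|\Delta_j\|_V=\kappa$ for $j<N_k$. This rule resembles the large-step condition of Monteiro and Svaiter [19].

*Remark 2.* Accelerated mirror methods usually apply the mirror map to the auxiliary sequence $c_k$. Here it follows $\bar x_k$. Movement during stage $k$ is then charged to the potential with an extra factor $k$, which is why the two iteration counts add.

## 4 Convergence Analysis

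We state the results here and prove them in the Supplementary Materials. Assumptions 1–3 hold throughout.

**Theorem 1.** *For every $k\ge1$, Algorithm 1 satisfies*
$$f_0(\bar x_k)-f^*\le\frac{24(2+\|y^*\|)LR^2}{k^2},\qquad\|[g(\bar x_k)]_+\|\le\frac{8(2+\|y^*\|)LR^2}{k^2}.$$
*The first $k$ stages use $(d+2)k$ queries and $O(dk+Dk^2M/(LR))$ time steps, with $B=1$ and messages of $m+1$ numbers. At any time $T$ after the first stage, both errors of the latest $\bar x_k$ are therefore at most*
$$O\Big((1+\|y^*\|)\Big(\frac{LR^2d^2}{T^2}+\frac{MRD}T\Big)\Big).$$

**Theorem 2.** *Let $\zeta\in(0,1)$ and $\lambda=\log(dKH/(\beta R))$. With probability at least $1-\zeta$, Algorithm 2 returns an $\epsilon$-solution using $(d+1)K$ queries and*
$$O\big(dK+D\lambda\sqrt{K^2+d\lambda}\big)=\widetilde O\big(dK+D\sqrt d\big)$$
*time steps. Its messages have $O(m+\sum_id_i^2)$ numbers, and $B$ is polynomial in $d$, $K$, $H/(\beta R)$ and $1/\zeta$.*

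**Theorem 3.** *Consider a randomized algorithm with unrestricted messages and fixed budgets. Suppose that it returns an $\epsilon$-solution with probability at least $2/3$ on every instance with separable affine constraints, $y^*=0$ and $M_0=LR$.*

*(i) For an absolute constant $c>0$, if $\epsilon\le cLR^2$, it needs at least $c\,d\min\{d,\sqrt{LR^2/\epsilon}\}$ queries.*

*(ii) Let agents 1 and 2 be at distance $D$. Let $k\ge2$ be even with $k<MR/(16\epsilon)$, and put $q=\lceil32k\log(60BDk^2)\rceil$. If $d_1$, $d_2$ and $m/2$ are at least $(k+1)q$, it needs more than $kD$ time steps.*

To combine these results, normalize $L=M_0=M=R=1$ and $\|y^*\|\le1$. Allow unrestricted messages and $B=\lceil(d/\epsilon)^b\rceil$, where $b$ is any sufficiently large constant. Let $T^*$ be the least number of time steps that gives success probability $2/3$ on every instance, in the worst case over $m$ and the split $d=\sum_id_i$.

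**Corollary 1.** *For every connected graph, every $d\ge2n$ and every $\epsilon\le c$,*
$$T^*=\widetilde\Theta\Big(d\min\{d,\epsilon^{-1/2}\}+D\min\{\sqrt d,\epsilon^{-1}\}\Big),$$
*where the tilde hides powers of $\log(d/\epsilon)$. If $d\ge\epsilon^{-2}\log(Bd)$, then $T^*=\Theta(d/\sqrt\epsilon+D/\epsilon)$, and Algorithm 1 attains this.*

The query bound improves on (1) by a factor of order at least $n\epsilon^{-3/2}/(1-\rho)$, and it is optimal for $\epsilon\ge d^{-2}$.

The corollary also says when the network matters. Since $\min\{\sqrt d,\epsilon^{-1}\}\le d^{1/4}\epsilon^{-1/2}$, a network with $D\le d^{3/4}$ is as fast as the complete graph at every accuracy, up to logarithms. The choice $\epsilon=d^{-1/2}$ shows that the exponent $3/4$ is sharp. For $\epsilon\le1/d$, all connected networks are equally fast up to logarithms.

*Remark 3.* Algorithm 2 uses larger messages and far more local computation than [13]. Algorithm 1 stays within that paper's budget of queries, projections and message size per step. The instances in Theorem 3(ii) have two large blocks and many constraints, and their constant $M_g$ in the sense of [13] is of order $M\sqrt{kq}$. We do not claim that the network term is sharp for fixed $m$, fixed $M_g$, equal blocks, or explicitly known sets.

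## 5 Conclusion

We determined the time complexity of smooth convex zeroth-order feedback optimization with coupled constraints, up to logarithmic factors. It is the cost of unconstrained zeroth-order optimization plus a latency term $D\min\{\sqrt d,\epsilon^{-1}\}$. The results are theoretical, and we report no experiments. Noisy observations, the exact dependence on $m$, and a version of Algorithm 2 with short messages remain open.

## References

[1] D. Boob, Q. Deng, G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Math. Program.*, 2023.

[2] T.-H. Chang, A. Nedić, A. Scaglione. Distributed constrained optimization by consensus-based primal-dual perturbation method. *IEEE Trans. Autom. Control*, 2014.

[3] D. Yarmoshik et al. Decentralized optimization with coupled constraints. arXiv:2407.02020.

[4] Z. Zhang, G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.

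[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

[6] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.

[8] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

[9] A. Nguyen, K. Balasubramanian. Stochastic zeroth-order functional constrained optimization: oracle complexity and applications. arXiv:2210.04273.

[10] Y. Zhou, R. Jin, S. Gao, J. Wang, J. Song. A zeroth-order extra-gradient method for black-box constrained optimization. arXiv:2506.20546.

[11] V. Abronin, A. Gasnikov, D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946.

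[12] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

[13] Y. Duan, Y. Tang. Zeroth-order feedback optimization in multi-agent systems: tackling coupled constraints. arXiv:2410.12647.

[14] Y. Tang, Z. Ren, N. Li. Zeroth-order feedback optimization for cooperative multi-agent systems. *Automatica*, 2023.

[15] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] G. Chen, M. Teboulle. A proximal-based decomposition method for convex minimization problems. *Math. Program.*, 1994.

[17] H. Yu, M. J. Neely. A primal-dual parallel method with $O(1/\epsilon)$ convergence for constrained composite convex programs. Preprint, 2017.

[18] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[19] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

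[20] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[21] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 1977.

[22] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655.

[23] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

## 6 Supplementary Materials

### 6.1 Some Auxiliary Lemmas

The following four results are known.

**Lemma 1** ([18]; [15, Section 4.1]). *The function $\psi$ is self-concordant. In particular, put $r=\|\Delta\|_{\Sigma(\theta)}$ and $G=\psi(\theta+\Delta)-\psi(\theta)-\langle\nabla\psi(\theta),\Delta\rangle$. Then $G\ge r-\log(1+r)$. If $r<1$, then also*
$$G\le\frac{r^2}{2(1-r)},\qquad\Sigma(\theta+\Delta)\succeq(1-r)^2\Sigma(\theta),$$
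$$\|\nabla\psi(\theta+\Delta)-\nabla\psi(\theta)-\Sigma(\theta)\Delta\|_\theta^*\le\frac{r^2}{1-r}.$$

**Lemma 2** ([20]). *Suppose a convex body lies between balls of radii $\sigma$ and $2R$ about a known point. The density proportional to $e^{\langle\theta,x\rangle}$ on it can be sampled within total variation $\eta$, using a number of membership tests polynomial in the dimension, $R/\sigma$, $R\|\theta\|$ and $1/\eta$.*

**Lemma 3** ([12, Theorem 2.1]). *Let $0<\epsilon\le Lr^2/32$. Suppose a randomized algorithm with a fixed budget finds an $\epsilon$-minimizer, with probability at least $2/3$, of each $L$-smooth convex function on $\mathbb R^s$ that has a minimizer of norm at most $r$. Then it uses at least $\frac s{4096}\min\{s,\sqrt{Lr^2/\epsilon}\}$ function values.*

**Lemma 4** ([21]). *There is an absolute constant $c_1>0$ such that each $\mathbb R^d$ has a subspace of dimension $\lceil d/2\rceil$ on which $\|x\|_1\ge c_1\sqrt d\,\|x\|$.*

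### 6.2 A Critical Lemma for Algorithm 1

Fix $y\ge0$ and define
$$U(z,w)=\tfrac L2\|z-x^*\|^2+\tfrac1{2\mu}\|w-y\|^2,$$
$$E_k=A_k\big(f_0(\bar x_k)-f^*+\langle y,g(\bar x_k)\rangle\big)+U(x_k,y_k).$$

**Lemma 5.** *For all $k\ge1$, we have $E_k\le LR^2(3\Lambda_k+\|y\|^2/2)$ and $\mu A_kg(\bar x_k)\le y_k$.*

*Proof.* All primal iterates lie in $\mathcal X$. By (3), on $\mathcal X$ each component of $\ell_k$ lies below the exact linearization of $g$ at $\underline x_k$, by at most $2e_kR$. Hence $\ell_k\le g$ on $\mathcal X$, and $r_k,y_k\ge0$.

*The inner loop.* The two dual projections in (5) give
$$2\mu\alpha\langle\ell_k(z_t),y-w_t\rangle\le\|y-w_{t-1}\|^2-\|y-w_t\|^2-\|w_t-w_{t-1}\|^2,$$
$$2\mu\alpha\langle\ell_k(z_{t-1}),w_t-\tilde w_t\rangle\le\|w_t-w_{t-1}\|^2-\|w_t-\tilde w_t\|^2.$$
Since $k\|J_k\|\le kM+LR$, we have $\alpha\|J_k\|\le LR$. Young's inequality then gives
$$2\mu\alpha\langle J_k(z_t-z_{t-1}),w_t-\tilde w_t\rangle\le\mu L\|z_t-z_{t-1}\|^2+\|w_t-\tilde w_t\|^2.$$
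Adding the three inequalities,
$$\alpha\langle\ell_k(z_t),y-\tilde w_t\rangle\le\frac{\|y-w_{t-1}\|^2-\|y-w_t\|^2}{2\mu}+\frac L2\|z_t-z_{t-1}\|^2.$$
The primal projection gives
$$\big\langle\alpha(v_k+J_k^T\tilde w_t)+\gamma(z_t-c_{k-1})+L(z_t-z_{t-1}),\,z_t-x^*\big\rangle\le0.$$
Also $J_k(z_t-x^*)=\ell_k(z_t)-\ell_k(x^*)\ge\ell_k(z_t)$. Adding the last two displays therefore yields
$$\alpha\big(\langle v_k,z_t-x^*\rangle+\langle y,\ell_k(z_t)\rangle\big)+\gamma\langle z_t-c_{k-1},z_t-x^*\rangle\le U(z_{t-1},w_{t-1})-U(z_t,w_t).$$
The left side is convex in $z_t$. Put $\delta_k=\|c_k-c_{k-1}\|^2$ and $b_k=\|c_k-x^*\|^2$. Summing over $t$ and applying Jensen's inequality,
$$k\big(\langle v_k,c_k-x^*\rangle+\langle y,\ell_k(c_k)\rangle\big)+L\Lambda_{k-1}(\delta_k+b_k-b_{k-1})\le U(x_{k-1},y_{k-1})-U(x_k,w_S).\tag{7}$$

*One stage.* We have $\bar x_k-\underline x_k=\frac k{A_k}(c_k-c_{k-1})$ and $k^2\le2A_k$. Put $\xi_k=LR^2/(2k^2)$. Smoothness, convexity and (3) give
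$$A_k(f_0(\bar x_k)-f^*)\le A_{k-1}(f_0(\bar x_{k-1})-f^*)+k\langle v_k,c_k-x^*\rangle+L\delta_k+\xi_k,\tag{8}$$
$$A_kg(\bar x_k)\le A_{k-1}g(\bar x_{k-1})+k\ell_k(c_k)+A_kr_k,\qquad A_k\|r_k\|\le L\delta_k+\xi_k.\tag{9}$$
Step 5 gives
$$A_k\langle y,r_k\rangle+U(x_k,y_k)-U(x_k,w_S)=\tfrac12A_k\langle y_k+w_S,r_k\rangle\le A_k\|y_k\|\|r_k\|.\tag{10}$$
Combining (7)–(10) with $1+\|y_k\|\le\Lambda_k$,
$$E_k-E_{k-1}\le L\Lambda_{k-1}(b_{k-1}-b_k)+L(\Lambda_k-\Lambda_{k-1})\delta_k+\Lambda_k\xi_k.$$

*Summation.* The sequence $\Lambda_k$ is nondecreasing, and $b_k,\delta_k\le R^2$. Over the first $k$ stages, the three terms therefore sum to at most $LR^2\Lambda_k$, $LR^2(\Lambda_k-1)$ and $LR^2\Lambda_k$. Since $E_0\le LR^2(1+\|y\|^2)/2$, the first claim follows.

By (5), $w_S\ge y_{k-1}+\mu k\ell_k(c_k)$. With (9), this gives
$$y_k-y_{k-1}\ge\mu\big(A_kg(\bar x_k)-A_{k-1}g(\bar x_{k-1})\big),$$
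which sums to the second claim. ∎

*Proof of Theorem 1.* Take $y=y^*$. Assumption 1 and Lemma 5 give $\|y_j-y^*\|^2\le6\Lambda_k+\|y^*\|^2$ for all $j\le k$. Hence
$$\Lambda_k\le1+2\|y^*\|+\sqrt{6\Lambda_k}\le4+2\|y^*\|+\Lambda_k/2,$$
so $\Lambda_k\le8+4\|y^*\|$. Lemma 5 with $y=0$ now bounds the objective gap by $3LR^2\Lambda_k/A_k$. Its second claim bounds the violation by $LR^2\Lambda_k/A_k$.

Stage $k$ takes $O(d+DS)$ time steps, and $D<d$. This gives the stated count. If stage $k+1$ is unfinished at time $T$, then $T=O(dk+Dk^2M/(LR))$. Thus $k^{-2}=O(d^2/T^2+DM/(LRT))$, which is the last assertion. ∎

### 6.3 Building Blocks for the Analysis of Algorithm 2

We assume (6) at every inner step, and justify this at the end.

**Lemma 6.** *If $\|x-\nabla\psi(\theta)\|_\theta^*\le1/2$, then $x\in\mathcal K$, and for every $\Delta$,*
$$\langle\Delta,x\rangle-\psi(\theta+\Delta)+\psi(\theta)\le1.$$

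*Proof.* By Lemma 1, the left side is at most $\log(1+r)-r/2\le1$. If $x\notin\mathcal K$, it would be unbounded along a direction strictly separating $x$ from $\mathcal K$. ∎

**Lemma 7.** *Let $s=\|\Delta\|_V\le\kappa$, $z=p+V\Delta$ and $\theta'=\theta+\Delta$.*

*(a) $\|z-\nabla\psi(\theta')\|_{\theta'}^*\le4\kappa^2$.*

*(b) The quantity $\psi(\theta')-\psi(\theta)-\langle\Delta,z\rangle$ is at most $1$. If $s=\kappa$, it is at most $-\kappa^2/4$.*

*(c) Suppose $\|z^--\nabla\psi(\theta)\|_\theta^*\le4\kappa^2$. Then $\|z^--\nabla\psi(\theta')\|_{\theta'}^*\le1/2$. If $s=\kappa$, then also $\langle\Delta,z-z^-\rangle\ge\kappa^2/4$.*

*Proof.* By (6), $r=\|\Delta\|_{\Sigma(\theta)}\le1.01s$ and $\|(V-\Sigma(\theta))\Delta\|_\theta^*\le\kappa r$. We apply Lemma 1 in each part.

The norm in (a) is at most
$$\frac1{1-r}\Big(\kappa^2+\kappa r+\frac{r^2}{1-r}\Big)\le4\kappa^2.$$
The quantity in (b) is at most
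$$\frac{r^2}{2(1-r)}+\kappa^2r-s^2\le-0.48s^2+1.01\kappa^2s.$$
The norm in (c) is at most $\frac1{1-r}\big(4\kappa^2+r+\frac{r^2}{1-r}\big)\le\frac12$. Finally,
$$\langle\Delta,z-z^-\rangle=s^2+\langle\Delta,p-z^-\rangle\ge s^2-5\kappa^2r,$$
which is at least $\kappa^2/4$ when $s=\kappa$. ∎

Let $\theta_k$ be the value of $\theta$ after stage $k$, with $\theta_0=0$. By these lemmas, all inner points lie in $\mathcal K$. For $k\ge1$, the point $\bar x_k$ satisfies the hypothesis of Lemma 6 at $\theta_k$.

Every point of $\mathcal K$ is within $\sqrt n\sigma\le R/13$ of $\mathcal X$, so $\mathcal K$ has diameter at most $2R$. By (4) and Step 4, $\underline x_{k+1}$ is a convex combination of $\bar x_k$ and $\bar x_{k-1}$, plus $\frac{k+1}{k+2}(\bar z_k-\bar x_{k-1})$. Hence $\|x-\underline x_k\|\le4R$ for all $x\in\mathcal K$.

It follows that all subgradients of $h_k$ and $\Phi$ at points of $\mathcal K$ have norm at most $H$. With $\delta=\beta R^2/(2K^3)$, smoothness, convexity and (3) also give
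$$\Phi(x)-\delta\le h_k(x)\le\Phi(x)+\frac{\beta_k}2\|x-\underline x_k\|^2+\delta\qquad(x\in\mathcal K).\tag{11}$$

Put $\Gamma(\theta)=\psi(\theta)-\langle\theta,x^*\rangle$ and define
$$F_k=A_k(\Phi(\bar x_k)-f^*)+\beta\|c_k-x^*\|^2+\frac{\Gamma(\theta_k)}\tau,\qquad W_k=\sum_{j=2}^{N_k-1}\frac{t_j}{\alpha_j}.$$

**Lemma 8.** *For $1\le k\le K$,*
$$F_k+\frac{\kappa^2(k+1)}{8\tau}W_k\le F_{k-1}+\frac{k+1}\tau+2A_k\delta.$$

*Proof.* Write $h=h_k$, $N=N_k$ and $u=(A_{k-1}\bar x_{k-1}+kx^*)/A_k\in\mathcal K$. Optimality of $z_j$ gives $-\Delta_j/\alpha_j\in\partial h(z_j)$. By strong convexity,
$$\alpha_j\Big(h(z_j)-h(u)+\frac{\beta_k}2\|z_j-u\|^2\Big)\le\langle\Delta_j,u-z_j\rangle.\tag{12}$$

*The right side.* By Lemma 7(b), its sum over $j$ is at most
$$\langle\theta_k-\theta_{k-1},u\rangle-\psi(\theta_k)+\psi(\theta_{k-1})+1-\frac{\kappa^2}4(N-1).$$
This is affine in $u$, so we may split $u$ into its two parts. Lemma 6 applies to the part at $\bar x_{k-1}$, which has weight zero when $k=1$. The sum is thus at most
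$$2+\frac k{A_k}\big(\Gamma(\theta_{k-1})-\Gamma(\theta_k)\big)-\frac{\kappa^2}4(N-1).$$

*The left side.* For $2\le j\le N-1$, Lemma 7(a) and (c) give
$$h(z_{j-1})-h(z_j)\ge\frac{\langle\Delta_j,z_j-z_{j-1}\rangle}{\alpha_j}\ge\frac{\kappa^2}{4\alpha_j}.$$
By the choice of $\bar x_k$ and summation by parts,
$$\sum_{j=1}^N\alpha_j\big(h(z_j)-h(\bar x_k)\big)\ge\sum_{j=2}^{N-1}t_{j-1}\big(h(z_{j-1})-h(z_j)\big)\ge\frac{\kappa^2}4\sum_{j=2}^{N-1}\frac{t_{j-1}}{\alpha_j}.$$

Now sum (12), using $t_j/\alpha_j=1+t_{j-1}/\alpha_j$ and Jensen's inequality:
$$k\tau\Big(h(\bar x_k)-h(u)+\frac{\beta_k}2\|\bar z_k-u\|^2\Big)+\frac{\kappa^2}4W_k\le2+\frac k{A_k}\big(\Gamma(\theta_{k-1})-\Gamma(\theta_k)\big).$$
Multiply by $A_k/(k\tau)=(k+1)/(2\tau)$. The claim follows from (11), the convexity bound $A_k\Phi(u)\le A_{k-1}\Phi(\bar x_{k-1})+kf^*$, and the identities
$$\frac{A_k\beta_k}2\|\bar z_k-u\|^2=\beta\|c_k-x^*\|^2,\qquad\frac{A_k\beta_k}2\|u-\underline x_k\|^2=\beta\|c_{k-1}-x^*\|^2.\qquad∎$$

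*Proof of Theorem 2.* We have $V\preceq9R^2I$ and $\|\Delta_j\|\le\alpha_jH$. So every inner step other than the last of its stage satisfies
$$\alpha_j\ge\kappa/(3RH),\tag{13}$$
and every stage terminates.

*Accuracy.* The body $\mathcal K$ lies between the balls of radii $\sigma$ and $2R$ about $x^*$. Jensen's inequality on the smaller ball gives $\Gamma(0)-\Gamma(\theta)\le d\log(2R/\sigma)$ for every $\theta$. Summing Lemma 8,
$$A_K(\Phi(\bar x_K)-f^*)+\frac{\kappa^2}{8\tau}\sum_{k=1}^K(k+1)W_k\le\beta R^2+\frac\nu\tau+2K^3\delta=3\beta R^2.\tag{14}$$
In particular $\Phi(\bar x_K)-f^*\le\epsilon/2$. The output $\hat x$ satisfies
$$|\Phi(\hat x)-\Phi(\bar x_K)|\le H\sqrt n\sigma=\beta R^2/K^2\le\epsilon/12.\tag{15}$$
By Assumption 1,
$$\Phi(x)-f^*\ge\max\{f_0(x)-f^*,\ \|[g(x)]_+\|\}\qquad(x\in\mathcal X).\tag{16}$$
Hence $\hat x$ is an $\epsilon$-solution.

*Number of inner steps.* By (15) and (16), the first term in (14) is at least $-\beta R^2$. Therefore $\sum_k(k+1)W_k\le32\nu/\kappa^2$.

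If $N_k\ge3$, the Cauchy–Schwarz inequality and (13) give
$$(N_k-2)^2\le W_k\sum_{j=2}^{N_k-1}\frac{\alpha_j}{t_j}\le W_k\log\frac{k\tau}{\alpha_1}=O(\lambda W_k).$$
A second application gives
$$\sum_{k=1}^KN_k\le2K+O(\sqrt\lambda)\Big(\sum_k\frac1{k+1}\Big)^{1/2}\Big(\sum_k(k+1)W_k\Big)^{1/2}=O(\lambda\sqrt\nu).$$
Here $\nu=O(K^2+d\lambda)$. Each inner step takes $O(D)$ time steps, and each call to $\operatorname{Estimate}$ takes $O(d)$. This proves the time bound.

*Sampling.* One projection onto $\mathcal X_i$ tests membership in $\mathcal K_i$. As long as (6) has held, $\|\theta\|\le H\tau K^2$, and (13) bounds the number of inner steps by a polynomial in the stated parameters. Lemma 2 thus applies at polynomial cost.

An isotropic log-concave vector has bounded fourth moments in each coordinate. In isotropic coordinates, the empirical mean and covariance of $s$ exact samples therefore have mean squared errors $O(d/s)$ and $O(d^2/s)$, in the Euclidean and Frobenius norms. Take $s$ and $1/\eta$ polynomially large. Markov's inequality, a coupling with exact samples and a union bound give (6) at all steps with probability at least $1-\zeta$. A run that exceeds its budget is stopped. ∎

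### 6.4 Lower Bounds and the Minimax Rate

*Proof of Theorem 3(i).* We transfer Lemma 3 to a product domain. Let $Q$ have orthonormal rows spanning the subspace in Lemma 4. Take $\mathcal X=[-t,t]^d$ with $t=R/(2\sqrt d)$. The support function of $Q\mathcal X$ at $v$ is $t\|Q^Tv\|_1\ge c_1R\|v\|/2$. So $Q\mathcal X$ contains the ball of radius $r=c_1R/2$ about the origin.

Given a function $\varphi$ as in Lemma 3, set $f_i(x)=\varphi(Qx)$ and $g_i=0$ for all $i$. A global minimizer lies in $\mathcal X$, so $M_0=LR$ is valid. Each query is simulated by one value of $\varphi$, and an $\epsilon$-solution $\hat x$ gives the $\epsilon$-minimizer $Q\hat x$. Lemma 3 with $s=\lceil d/2\rceil$ completes the proof. ∎

For part (ii), we split a chain between two distant agents, as in [6, 7]. Each link looks like a small ball until a hidden direction is known. The idea of using a small ball to lengthen the chain comes from the wall construction of [22] for gradient oracles. Here the links must stay hidden from projections.

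Put $\gamma=1/(2\sqrt k)$, and let $\mathcal B$ be the ball of radius $\gamma$ about the origin in $\mathbb R^{2q}$. For unit vectors $\phi_0,\dots,\phi_k\in\mathbb R^q$, let $\mathcal C_0=\{\phi_0\}$ and, for $1\le l\le k$,
$$\mathcal C_l=\operatorname{conv}\big(\mathcal B\cup\{(\phi_{l-1},\phi_l)\}\big)\cap\big\{(u,v):\langle\phi_{l-1},u\rangle-\langle\phi_l,v\rangle\le\gamma^2\big\}.$$

**Lemma 9.** *Let $w=(u,v)$. If $|\langle\phi_{l-1},u\rangle|$ and $|\langle\phi_l,v\rangle|$ are both at most $\gamma\|w\|/2$, then $P_{\mathcal C_l}(w)=P_{\mathcal B}(w)$.*

*Proof.* The point $p=P_{\mathcal B}(w)$ is a multiple of $w$ with norm at most $\gamma$. It therefore satisfies the half-space condition and lies in $\mathcal C_l$. If $p=w$, we are done.

Otherwise $\langle w,p\rangle=\gamma\|w\|$. This is at least $\langle w,z\rangle$ for all $z\in\mathcal B$ and for $z=(\phi_{l-1},\phi_l)$. Since $w-p$ is a positive multiple of $w$, we get $\langle w-p,z-p\rangle\le0$ for all $z\in\mathcal C_l$. ∎

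*Proof of Theorem 3(ii).* Draw the $\phi_l$ independently and uniformly from the unit sphere. Put $a=R/(4\sqrt k)$ and
$$\mathcal X_1=a(\mathcal C_0\times\mathcal C_2\times\dots\times\mathcal C_k),\qquad\mathcal X_2=a(\mathcal C_1\times\mathcal C_3\times\dots\times\mathcal C_{k-1}\times\mathcal U),$$
where $\mathcal U$ is the unit ball of $\mathbb R^q$. Write $x^1=a(u_0,\dots,u_k)$ and $x^2=a(u_0',\dots,u_k')$. Take all costs to be zero, and
$$g_1=\tfrac M2(x^1,-x^1),\qquad g_2=\tfrac M2(-x^2,x^2).$$
The sets fix all remaining coordinates at zero, and all remaining constraint functions vanish.

On $\mathcal X$, every $u_l$ and $u_l'$ has norm at most one. The diameter is thus at most $2a\sqrt{2(k+1)}\le R$. Also $\|\nabla g\|=M$, the point $u_l=u_l'=\phi_l$ is feasible, and $y^*=0$ is a multiplier. Queries give no information, because each observation is a known function of the observer's own action.

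*A modified run.* Suppose the algorithm stops within $kD$ steps. Divide time into periods $j=0,\dots,k-1$ of $D$ steps each. Projections onto $\mathcal X_1$ and $\mathcal X_2$ split over their factors. In the modified run, during period $j$, every projection onto $\mathcal C_l$ with $l>j$ is replaced by projection onto $\mathcal B$.

Fix $l>j$, and consider a point submitted in period $j$ by the owner of $\mathcal C_l$. By parity, that agent's own earlier answers involve only sets $\mathcal C_{l'}$ with $l'\le l-2$. The other agent's answers take $D$ steps to reach it. So only answers from periods up to $j-1$ can matter, and these also involve only indices $l'\le l-2$. The submitted point is therefore a function of $\phi_0,\dots,\phi_{l-2}$ and the random seeds. It is independent of $(\phi_{l-1},\phi_l)$. Likewise, the output of the modified run is independent of $\phi_k$.

For a fixed $v$ and a uniform unit vector $\phi$, the spherical cap bound gives
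$$\Pr\big(|\langle\phi,v\rangle|>\gamma\|v\|/2\big)\le2e^{-q\gamma^2/8}=2e^{-q/(32k)}.$$
We apply it twice to each replaced projection and once to the output, so at most $2BDk^2+1$ times. By the choice of $q$, with probability at least $9/10$ all replaced projections satisfy Lemma 9 and the output has $\langle\phi_k,u_k\rangle\le\gamma\|u_k\|/2$. On this event, induction over the projections shows that the true and modified runs coincide.

*The violation.* Suppose that this event occurs and the output lies in $\mathcal X$. Then $\langle\phi_0,u_0\rangle=1$ and $\langle\phi_k,u_k\rangle\le1/4$. Chaining the half-space conditions of $\mathcal C_1,\dots,\mathcal C_k$ gives
$$\langle\phi_k,u_k\rangle\ge1-k\gamma^2-\sum_{l=0}^{k-1}\|u_l-u_l'\|.$$
Since $k\gamma^2=1/4$, the sum is at least $1/2$. By the Cauchy–Schwarz inequality,
$$\|[g(x)]_+\|=\frac M2\|x^1-x^2\|\ge\frac{Ma}{4\sqrt k}=\frac{MR}{16k}>\epsilon.$$
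The success probability, averaged over the $\phi_l$, is thus at most $1/10$. The same holds for some fixed instance. ∎

*Proof of Corollary 1.* For the lower bound, give one coordinate to every agent except two at distance $D$. Those two can then have at least $d/4$ coordinates each. Take $m=d$.

Theorem 3(i) gives the first term. Theorem 3(ii) applies with $k$ of order $\min\{\epsilon^{-1},\sqrt{d/\log(Bd)}\}$ and gives the second. If no even $k\ge2$ is admissible, this minimum is bounded by a constant, and the first term suffices because $D<d$. When $d\ge\epsilon^{-2}\log(Bd)$, no logarithm is lost.

Theorems 1 and 2 give the upper bound for $\epsilon\ge d^{-2}$. For smaller $\epsilon$, we use the classical center-of-gravity method, with $C=1$. Apply it to
$$\Psi=\Phi+H\operatorname{dist}(\cdot,\mathcal X)$$
on the ball $\mathcal O$ of radius $R$ about a point of $\mathcal X$. On this ball, $\Psi$ is $2H$-Lipschitz and $\Phi(P_{\mathcal X}x)\le\Psi(x)$.

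At each centroid $z$, one call to $\operatorname{Estimate}$ and one projection give $\Psi(z)$ and a vector $s$ within $\epsilon/(4R)$ of a subgradient. This takes $O(d)$ time steps. Discard all $x$ with $\langle s,x-z\rangle\ge0$. Every discarded point has $\Psi(x)\ge\Psi(z)-\epsilon/2$.

A half-space whose boundary passes through the centroid of a convex body contains at least a fraction $1/e$ of its volume [23]. After $O(d\log(HR/\epsilon))$ cuts, some point of $x^*+\frac\epsilon{8HR}(\mathcal O-x^*)$ has therefore been discarded. That point has $\Psi\le f^*+\epsilon/2$, so the best centroid has $\Psi\le f^*+\epsilon$. By (16), its projection is an $\epsilon$-solution. The total is $O(d^2\log(1/\epsilon))$ time steps. ∎
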